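# Repack: Towards Provably Secure Re-Encryption of Noisy Aggregates in Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning over CKKS, clients decrypt a noisy aggregate, process it, and encrypt the outcome under the same key. Pack adds error correction and a weight filter to this loop, and argues that they cannot affect security because they act on plaintext. However, decrypted noise is a function of the secret key, so later uploads are key-dependent messages. We ask when the loop can be proved secure against an honest-but-curious server from Ring-LWE alone.

For secret-key CKKS with Lipschitz local training, we show that two changes suffice: randomizing the filter's comparison, and letting the encryption noise grow as $\sqrt{TM}$ for $T$ rounds of $M$ clients. If errors are amplified at most polynomially between precise aggregations, the uploads are then pseudorandom with a polynomial modulus. Dispensing with either change would prove circular security statements that are not known to follow from Ring-LWE. With Pack's original filter and polynomially many clients, this happens in three rounds at every polynomial noise level. It also happens if the exponent $1/2$ of $T$ or $M$ is lowered, even for nearly quadratic losses. These converse results are barriers to a proof, and we give no attack.

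## CCS CONCEPTS

• **Security and privacy → Cryptography; Privacy-preserving protocols**.

## KEYWORDS

Federated Learning, Approximate Homomorphic Encryption, Circular Security

## 1 INTRODUCTION

Homomorphic encryption lets a federated learning server average model updates that it cannot read. CKKS [7] is a common choice because it packs many real numbers into one ciphertext. Its decryption is approximate: a client recovers the aggregate together with the encryption noise.

Pack, by Zuo *et al.* [18], shrinks the CKKS modulus and handles the resulting errors on the client. Each client corrects the decrypted aggregate by regression, rejects the coordinates that are far from its own model, trains, and encrypts again. Every $K$ rounds, a precise aggregate is adopted without filtering. Section 4.2 of [18] concludes that these modules have no effect on security, since they run after decryption. Other CKKS-based systems likewise derive the privacy of their uploads from chosen-plaintext (IND-CPA) security [17].

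However, a ciphertext $(a,b)$ decrypts to $b+as$, which together with the ciphertext typically determines the key $s$ [12]. The next upload encrypts a nonlinear function of this value under $s$. An IND-CPA reduction does not know the noise, so it cannot compute the plaintext to submit. Pack's filter sharpens the problem, because an arbitrarily small change in the noise can flip a decision and move a weight by the whole threshold.

In this paper, we ask: *when is it provably safe to filter and re-encrypt an approximate decryption?* Earlier methods remove the dependence before it arises. One can change keys every round, as in [2], if the server keeps no encrypted state. One can also mask each decryption, with noise that in general is exponential in the statistical security parameter [13]. To our knowledge, no earlier result covers clients that compute nonlinearly on the raw decryption and reuse the key.

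Our contributions concern secret-key CKKS and an honest-but-curious server who sees only ciphertexts.

- **A security proof.** We present Repack, a variant of Pack with wider noise and a randomized filter. For Lipschitz training, its uploads are pseudorandom under Ring-LWE with noise $O(\Lambda B\sqrt{dTM})$ at a common scale. Here $d$ is the model size, $B$ bounds the Ring-LWE error, and $\Lambda$ bounds the amplification of errors between precise aggregations (Theorem 2).
- **A barrier for the original filter.** The same theorem for Pack's deterministic filter would imply circular security of Ring-LWE for all efficiently computable functions of the key, with wider key and noise distributions. No polynomial amount of noise avoids this (Theorem 3).
- **A barrier below the square root.** In long training on nearly quadratic losses, the server can assemble encryptions of the key's bits from the uploads. For suitable prime moduli, it can assemble relinearization and bootstrapping keys. Lowering the exponent of $T$ or $M$ would therefore prove a form of circular security (Theorem 4 and Corollary 1).

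## 2 PRELIMINARIES

Let $R_q=\mathbb Z_q[X]/(X^N+1)$, where the power of two $N$ is the security parameter. We identify polynomials with coefficient vectors and use Euclidean norms. All numerical parameters, including $q$, are polynomially bounded in $N$. *Efficient* means computable by polynomial-size circuits, to polynomially many bits in the case of real maps. We treat samplers as exact.

Let $\mathcal S$ be a key distribution. Let $\chi$ be a symmetric error distribution with independent coefficients in $[-B,B]$, where $B\ge1$. A Ring-LWE (RLWE) sample [14] for $s\leftarrow\mathcal S$ is $(a,-as+e)$, with $a$ uniform and $e\leftarrow\chi$. The discrete Gaussian $D_\sigma$ gives an integer vector $g$ mass proportional to $\exp(-\|g\|^2/2\sigma^2)$. We write $*$ for convolution.

Since all clients hold the key, we use secret-key CKKS. With noise law $\psi$, a message $m$ is encrypted as $(a,-as+m+e)$, where $e\leftarrow\psi$. Decryption returns the centered representative of $b+as$. A model $x\in\mathbb R^d$ occupies $d/N$ ciphertexts and is encoded as $\lfloor\Delta Ux\rceil$, where $\Delta$ is the scale and $U$ is a fixed orthogonal matrix. If the sum of $M$ uploads decrypts to $y$, the decoded aggregate is $\hat w=U^\top y/(M\Delta)$.

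An *instance* fixes the selected clients and their training maps $\mathrm{Train}_{t,i}$, including data and minibatches. Its *transcript* is the list of all uploads. We call the instance *secure* if its transcript is pseudorandom. Under RLWE, this is equivalent to being indistinguishable from a run in which every client uploads zero.

For $F=(F_1,\dots,F_H):R_q\to R_q^H$, let $\mathrm{Circ}(F;\mathcal K,\psi)$ be the distribution of

$$\big(a_h,\,-a_hk+F_h(k)+e_h\big)_{h\le H},\qquad k\leftarrow\mathcal K,\ e_h\leftarrow\psi,\ a_h\text{ uniform}.$$

*Circular security* for $F$ means that this distribution is pseudorandom. It follows from RLWE for affine $F$ [3, 6]. For the nonlinear functions in relinearization and bootstrapping keys, it is a separate assumption, and deriving it from (R)LWE is a long-standing problem [10, 15].

## 3 REPACK: DESIGN AND ALGORITHMS

Repack keeps the workflow of Pack. Rounds are numbered $t=0,\dots,T-1$, and round $t$ is *precise* when $K\mid t$. Each round has a modulus $q_t\mid q$, a scale $\Delta_t$, a width $\sigma_t$, and a threshold $\alpha_t$.

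### 3.1 Wide-Noise Encryption

In round $t$, clients use the noise law $\chi*D_{\sigma_t}$. A ciphertext can then be written as

$$\xi+(0,z),\qquad z=m+g,\quad g\leftarrow D_{\sigma_t},\tag{1}$$

where $\xi$ is an RLWE sample. We call $z$ the *shadow* of the ciphertext. Anyone who knows the shadows can follow training approximately without the key, and the next Gaussian partly hides the discrepancy.

### 3.2 Error Correction

Error correction is unchanged. From its last local model $x_i$ and the aggregate $\hat w$, client $i$ forms $\lambda_1x_i+\lambda_2\hat w+\lambda_3\mathbf 1$ with fixed coefficients. Its difference from $x_i$ is the *margin*

$$\mu=(\lambda_1-1)x_i+\lambda_2\hat w+\lambda_3\mathbf 1 .$$

We put $A=\max(1,|\lambda_1|,|\lambda_2|)$.

### 3.3 Weight Filtering

Pack's *hard filter* accepts coordinate $k$ when $|\mu_k|\le\alpha_t$. Repack instead computes

$$\tau=\lfloor\Delta_t\mu\rceil+g',\qquad g'\leftarrow D_{\sigma_t},\tag{2}$$

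and accepts when $|\tau_k|\le\alpha_t\Delta_t$. Such noisy comparisons are familiar from differential privacy [9]. The vector $g'$ affects only the decision, so an accepted weight still carries the raw decryption noise.

## 4 THEORETICAL ANALYSIS

Algorithm 1 collects the design. For $K=1$, it is ordinary federated averaging over CKKS with wider noise.

> **Algorithm 1: Repack**
>
> **Server, round $t$:** add the $M$ uploads and send the sum to the next selected clients.
>
> **Selected client $i$, round $t$** (initially, $x_i$ is the common starting model):
>
> 1. If $t=0$, set $v=x_i$ and go to step 5.
> 2. Decrypt and decode $\hat w_{t-1}$.
> 3. If round $t-1$ was precise, set $v=\hat w_{t-1}$ and go to step 5.
> 4. Compute $\mu$ and $\tau$. Set $v_k=x_{i,k}+\mu_k$ on accepted coordinates and $v_k=x_{i,k}$ elsewhere.
> 5. Set $x_i=\mathrm{Train}_{t,i}(v)$.
> 6. Upload an encryption of $\lfloor\Delta_tUx_i\rceil$ modulo $q_t$.

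### 4.1 Security

We first give a general reduction. Let $\omega$ consist of the key, RLWE samples $\xi_1,\dots,\xi_n$, and any other hidden coins. A *source* generates integer vectors

$$Z_l=u_l(\omega,Z_{<l})+g_l,\qquad g_l\leftarrow D_{\sigma_l},$$

where each $g_l$ is fresh. Blocks $z_1,\dots,z_n$ at fixed positions in these vectors define ciphertexts $c_j=\xi_j+(0,z_j)$.

The source is *causal* if, given $s$, each $\xi_j$ is independent of $(\xi_{<j},z_{\le j})$. It is *$(V,\beta)$-predictable* if there are efficient integer-valued predictors $\tilde u_l$ such that, except with probability $\beta$,

$$\sum_l\frac{\|u_l-\tilde u_l(Z_{<l})\|^2}{\sigma_l^2}\le V .\tag{3}$$

The centers $u_l$ may depend on the key in any way, but the predictors do not see it.

**Theorem 1.** *Suppose the $n$ ciphertexts of a causal $(V,\beta)$-predictable source can be distinguished from uniform with advantage $\varepsilon\ge8n\beta$, where $\varepsilon>0$. Then RLWE samples can be distinguished from uniform with advantage at least*

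$$\frac{e^{-V}\varepsilon^2}{64n^2}.$$

*The reduction evaluates each predictor once. It uses $O\big((n/\varepsilon)^2(V+\log(2n/\varepsilon))\big)$ samples and calls to the distinguisher.*

The proof is in Appendix A. The real and simulated shadows may be at constant statistical distance, yet constant $V$ suffices for negligible advantage.

To apply the theorem to Repack, we make four assumptions.

**Assumption 1 (RLWE).** Any polynomial number of RLWE samples for $(q,\mathcal S,\chi)$ is pseudorandom.

**Assumption 2 (Lipschitz training).** Each training map is efficient and $L$-Lipschitz, with $L\ge1$. For $E$ gradient steps of size $\eta$ on $L_0$-smooth minibatch losses, one can take $L=(1+\eta L_0)^E$.

**Assumption 3 (Bounded memory).** No client executes step 4 in $\kappa$ consecutive participations. Under full participation, one can take $\kappa=K$.

**Assumption 4 (Decoding accuracy).** For some $r\ge\sqrt d/\min_t\Delta_t$, the shadows satisfy

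$$\Big\|\hat w_t-\frac{U^\top\sum_i z_{t,i}}{M\Delta_t}\Big\|\le r\qquad\text{for all }t\le T-2,$$

except with negligible probability.

If the sums do not wrap around the modulus, Assumption 4 holds with $r=B\sqrt d/\min_t\Delta_t$. A larger $r$ also accommodates bounded key-dependent errors, such as the rounding error of rescaling.

**Theorem 2.** *Under Assumptions 1–4, put $\Lambda=\kappa A(AL)^\kappa$. Repack is secure if, in every round,*

$$\sigma_t/\Delta_t\ \ge\ 6\Lambda r\sqrt{TM}.\tag{4}$$

*In particular, with a common scale and no wrap-around, $\sigma_t\ge6\Lambda B\sqrt{dTM}$ suffices.*

The proof is in Appendix B. Pack introduced periodic precise aggregation for accuracy. Here it also serves security, because it erases the client's accumulated dependence on earlier noise and so bounds $\Lambda$.

### 4.2 The Hard Filter

In the next two theorems, all clients participate. All rounds share one modulus $q$, scale $\Delta$, threshold $\alpha$, and noise law $\psi=\chi*D_\sigma$. The case $\psi=\chi$ is allowed.

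**Theorem 3.** *Suppose Assumption 1 holds for a prime $q\ge32N$. Let $F:R_q\to R_q^H$ be efficient, and put $\ell=\lceil\log_2q\rceil$ and $M=HN\ell+1$. Suppose that a sample of $\psi^{*M}$ has norm at most $P=q/(16\sqrt N)$ except with negligible probability, and let $\alpha\Delta=P/M$.*

*There is a hard-filter instance with $T=3$, $K=2$, $d=N$, identity error correction, and efficient $32M\sqrt N$-Lipschitz training maps, whose security implies that*

$$\mathrm{Circ}(F;\psi^{*M},\psi^{*N\ell})$$

*is pseudorandom.*

The proof is in Appendix C. For given $H$, the client count and the Lipschitz constant depend on $q$ only through $\log q$. We may therefore take any polynomial $\sigma$ and then a sufficiently large polynomial $q$. For large $\sigma$, the instance satisfies Assumptions 1–4 and condition (4). It is then provably secure with the randomized filter, while its security with the hard filter implies circular security for $F$.

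### 4.3 The Square-Root Noise

Let $p\mid q$ be a prime with $p\equiv1\pmod{2N}$, as used for the number-theoretic transform. For $s\in R_q$, let $\hat s_1,\dots,\hat s_N\in\mathbb F_p$ be its values at the roots of $X^N+1$ modulo $p$. Call $F$ *$J$-pairwise* if each $F_h$ is a sum of $J$ functions with values in $R_q$, each depending on at most two of these coordinates.

Call an instance *nearly quadratic* if each training map is efficient and is one gradient step of size 1 on a loss whose Hessian is everywhere within $1/N$ of the identity. Such maps are contractions.

**Theorem 4.** *For any $K$, any error correction, and either filter, the following hold.*

*(a) Let $F$ be $J$-pairwise with $H$ outputs. For any $M$, there is a nearly quadratic instance with $d=2N$ and $T=KHJNqp^4$ whose security implies that $\mathrm{Circ}(F;\mathcal S,\psi^{*J(q-1)})$ is pseudorandom.*

*(b) Let $q\ge2N$ be prime, and let $F$ be efficient with $H$ outputs. There is a nearly quadratic instance with $d=HN$, $T=2$, and $M=q-1$ whose security implies that $\mathrm{Circ}(F;\psi^{*M},\psi^{*M})$ is pseudorandom.*

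When $q=p$, write $s=\sum_i\hat s_i\iota_i$ in the Chinese remainder basis. Then

$$s^2=\sum_i\hat s_i^2\,\iota_i,\qquad \mathrm{bit}_j(\hat s_i)\,s=\sum_{i'}\mathrm{bit}_j(\hat s_i)\,\hat s_{i'}\,\iota_{i'} .$$

These functions, the bits themselves, and their multiples by powers of two are $N$-pairwise. They are the plaintexts of relinearization keys and GSW-style bootstrapping keys. Thus a security theorem whose noise is independent of $T$ would prove these keys pseudorandom, with noise law $\psi^{*N(q-1)}$.

**Corollary 1.** *Fix integers $c,c'\ge1$ and $0<\delta<1/2$. Grant Assumption 1 for the polynomial moduli chosen in Appendix D.*

*(i) Suppose Theorem 2 held with $\sqrt T$ replaced by $N^cT^{1/2-\delta}$. Then circular security would hold for all bits of $\hat s_1,\dots,\hat s_N$ at all scales $2^k<q$, with noise of standard deviation $O(q/N^{c'})$.*

*(ii) Suppose it held with $\sqrt M$ replaced by $N^cM^{1/2-\delta}$. Then circular security would hold for every efficient $F$ with at most $N^2$ outputs, with key and noise of standard deviation $O(q/N^{c'})$.*

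For a ternary key, the bits in (i) determine the whole key. Theorem 4 and Corollary 1 are proved in Appendix D.

### 4.4 Generality

Theorem 2 places no arithmetic condition on $q$ and needs neither convexity nor identically distributed data. It does not cover public-key encryption, a malicious server, or release of a decrypted model to the server.

The training maps in Theorems 3 and 4 are constructed for the purpose. They limit what can be proved for all Lipschitz training maps, and they do not show that any deployed model leaks its key.

## 5 PARAMETER EVALUATION

We report no experiments, but the size of (4) can be computed directly. Take Pack's ResNet-18 setting, with $d\approx1.12\times10^7$, $T=100$, and $M=20$, and let $B=20$. Then $6B\sqrt{dTM}<2^{25}$, so $\sigma=2^{25}\Lambda$ suffices.

A server that only adds can use $\Delta=2^{50}$ with $q\approx2^{60}$, provided the entries of $Ux_i$ are at most 16 in magnitude. The noise per uploaded weight is then about $2^{-25}\Lambda$. For $\Lambda\le2^{17}$, this is below the residual error of about $0.004$ reported in [18], at Pack's compact modulus size.

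We have not bounded $\Lambda$ for Adam on ReLU networks, which need not satisfy Assumption 2. Theorem 1 also loses polynomial factors, so this calculation does not establish a concrete security level.

## 6 RELATED WORK

Li and Micciancio [12] showed that revealing CKKS decryptions exposes the key. Li, Micciancio, Schultz, and Sorrell [13] restored indistinguishability by masking decryptions with exponentially large noise. Ogilvie [16] reduced the masks, especially for rescaling errors, using the Hint-LWE reduction of Kim *et al.* [11]. These works protect decryptions that the adversary sees, which is a stronger goal than ours. In our setting, decryptions are unmasked but reach the server only through new ciphertexts.

Akavia, Gentry, Halevi, and Vald [2] and Dodis, Halevi, and Wichs [8] studied clients that decrypt, apply a function, and re-encrypt. Their difficulty comes from ciphertexts chosen by a malicious server. Ours arises with honest ciphertexts, because decryption is approximate.

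Bai *et al.* [4] used Rényi divergence in decision problems by estimating a distinguisher's acceptance probability, under a public sampleability condition. Boudgoust and Costache [5] developed this approach for threshold encryption. Theorem 1 borrows the estimation step. The new step is to isolate the last real ciphertext, which an RLWE oracle can resample once its shadow is fixed, although the transcript as a whole cannot be resampled. Lemma 1 is the usual adaptive Gaussian composition argument, as in [1].

Applebaum *et al.* [3] and Brakerski and Vaikuntanathan [6] proved key-dependent message security for affine functions, and [6] treats polynomials with a modified scheme. Lemma 2 is the normal-form transformation of [3]. Micciancio and Vaikuntanathan [15] survey the circular assumptions that remain unproved.

## 7 CONCLUDING REMARKS

Processing an approximate decryption bears on security whenever the result is encrypted under the same key. For secret-key CKKS with Lipschitz training, a randomized filter and square-root noise make the uploads pseudorandom under RLWE. Keeping the hard filter or lowering the exponent in this theorem would prove circular security statements. The public-key setting, and the hard filter with a constant number of clients, remain to be studied.

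## APPENDIX

### A Proof of Theorem 1

Define the simulated sequence by $\tilde Z_l=\tilde u_l(\tilde Z_{<l})+g_l$, with fresh Gaussians. It is efficiently samplable and independent of $\omega$.

**Lemma 1.** *For every event $\mathcal E$ and every $\zeta>0$,*

$$\Pr[(\omega,Z)\in\mathcal E]\le \frac{e^V}{\zeta}\Pr[(\omega,\tilde Z)\in\mathcal E]+\zeta+\beta .$$

*Proof.* For an integer vector $h$, we have $2\|g\|^2-\|g+h\|^2=\|g-h\|^2-2\|h\|^2$. Summing over the integer lattice gives

$$\mathbb E_{g\leftarrow D_\sigma}\frac{D_\sigma(g)}{D_\sigma(g+h)}=e^{\|h\|^2/\sigma^2}.$$

The likelihood ratio of the real process to the simulated one is

$$\mathcal L=\prod_l\frac{D_{\sigma_l}(Z_l-u_l)}{D_{\sigma_l}(Z_l-\tilde u_l(Z_{<l}))}.$$

Let $Q$ be the left side of (3). Conditioning successively on $(\omega,Z_{<l})$ shows that $\mathcal Le^{-Q}$ has mean 1 in the real process. By Markov's inequality and (3), $\mathcal L\le e^V/\zeta$ except with probability $\zeta+\beta$. Splitting $\mathcal E$ according to this bound proves the lemma. ∎

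**Isolating one ciphertext.** Put $\theta=\varepsilon/n$. Let hybrid $j$ contain the first $j$ real ciphertexts, followed by uniform pairs. After complementing the distinguisher if necessary, there is a $j$ such that it accepts hybrid $j$ with probability at least $\theta$ more than hybrid $j-1$. Let $\mathcal D$ be this distinguisher with its last $n-j$ inputs drawn uniformly. Define

$$\Gamma(s,c_{<j},z_j)=\mathbb E\,\mathcal D\big(c_{<j},\xi'+(0,z_j)\big)-\mathbb E\,\mathcal D(c_{<j},\upsilon),$$

where $\xi'$ is a fresh RLWE sample for $s$ and $\upsilon$ is uniform.

By causality, the mean of $\Gamma$ in the real process is the gap between the two hybrids, so it is at least $\theta$. Since $\Gamma\le1$, we get $\Pr[\Gamma\ge\theta/2]\ge\theta/2$. Apply Lemma 1 with $\zeta=\theta/8$, recalling that $\beta\le\theta/8$. In the simulated process,

$$\Pr[\Gamma\ge\theta/2]\ \ge\ \rho:=e^{-V}\theta^2/32 .$$

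**The reduction.** Sample $\tilde Z$, and use $j-1$ oracle samples to form $\tilde c_i=\xi_i+(0,\tilde z_i)$ for $i<j$. With these values fixed, compute

$$\mathcal D\big(\tilde c_{<j},\xi'+(0,\tilde z_j)\big)-\mathcal D(\tilde c_{<j},\upsilon)$$

independently $k=\lceil32\theta^{-2}\ln(4/\rho)\rceil$ times, drawing each $\xi'$ from the oracle. Accept if the average is at least $\theta/4$.

By Hoeffding's inequality, a deviation of $\theta/4$ in a given direction has probability at most $e^{-k\theta^2/32}\le\rho/4$. For a uniform oracle, each difference has conditional mean zero, so the reduction accepts with probability at most $\rho/4$. For an RLWE oracle, the conditional mean is $\Gamma$, so it accepts with probability at least $\rho(1-\rho/4)\ge3\rho/4$. The advantage is at least $\rho/2$. ∎

### B Proof of Theorem 2

We may generate all ciphertexts modulo $q$, because reduction modulo $q_t$ preserves uniformity. List the vectors $\tau$ of (2) and the shadows of (1) in the order of their creation. They form a source. It is causal because the vectors of round $t$ depend only on RLWE samples from earlier rounds.

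**The predictors.** Define a reference run of Algorithm 1 with the same training maps and starting model. It replaces $\hat w_t$ by $U^\top\sum_iz_{t,i}/(M\Delta_t)$, and it reads every filter decision from the listed vectors $\tau$. Its margins $\tilde\mu$ and models $\tilde x_i$ are functions of earlier entries of the list and do not use the key. The predictors approximate them within distance $r$, apply $\Delta_t$ or $\Delta_tU$, and round.

**Deviation of the models.** Assume the bound in Assumption 4. The real and reference runs make identical filter decisions. Initially, $x_i=\tilde x_i$. After an update through step 3, $\|x_i-\tilde x_i\|\le Lr$.

In step 4, each coordinate of $v-\tilde v$ is bounded in magnitude by $A$ times the sum of the magnitudes of the model and aggregate discrepancies in that coordinate. Hence

$$\|x_i^{\rm new}-\tilde x_i^{\rm new}\|\le AL\big(\|x_i-\tilde x_i\|+r\big).$$

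At most $\kappa-1$ such updates occur consecutively. Therefore, at all times,

$$\|x_i-\tilde x_i\|\le r\sum_{j=1}^{\kappa}(AL)^j\le\frac{\Lambda r}{A},\qquad \|\mu-\tilde\mu\|\le2A\cdot\frac{\Lambda r}{A}+Ar\le3\Lambda r .$$

**The total.** Rounding increases a distance by at most $\sqrt d\le r\Delta_t$, and the predictor's approximation adds at most $r\Delta_t$. Each margin center is thus predicted within $5\Lambda r\Delta_t$, and each message within $3\Lambda r\Delta_t$. There are $TM$ participations, so (4) bounds the left side of (3) by $(25+9)/36<1$.

The source is therefore $(1,\beta)$-predictable with $\beta$ negligible. By Theorem 1, a non-negligible advantage would contradict Assumption 1. ∎

### C Proof of Theorem 3

**Lemma 2 (Change of key).** *Let $y=b^*+a^*s$ with $a^*$ invertible. The bijection*

$$(a,b)\mapsto(a/a^*,\ b-ab^*/a^*)$$

*turns an encryption under $s$ into an encryption under $y$ with the same message and noise. For prime $q\ge2N$, a uniform $a^*$ is invertible with probability at least $1/2$.*

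*Proof.* We have $b-ab^*/a^*+(a/a^*)y=b+as$. The ring $R_q$ is a product of at most $N$ fields, each of size at least $q$, so invertibility fails with probability at most $N/q$. ∎

There is one *steering* client. There is also one *reader* for each triple $(h,j,l)$ with $1\le h\le H$, $0\le j<N$, and $0\le l<\ell$. For reader $i=(h,j,l)$, let $b_i(y)$ be bit $l$ of coefficient $j$ of $F_h(y)$, represented in $[0,q)$.

Put $\gamma=1/(M\Delta)=\alpha/P$. Since $P\ge2$, we have $\gamma\le\alpha/2$. Let $U_1$ be the first column of $U$, and let $\mathbf e_1$ be the first standard basis vector.

**Round 0.** Everyone uploads zero. The sum $(a^*,b^*)$ decrypts to $y$, which is distributed as $\psi^{*M}$ modulo $q$ and is independent of $a^*$. This round is precise, so its aggregate is not filtered.

**Round 1.** With $w'=M\Delta Uw$, reader $i$ uses the map

$$w\mapsto\gamma\, b_i(\lfloor w'\rceil)\,\max\big(0,\,1-2\|w'-\lfloor w'\rceil\|\big)\,\mathbf e_1 .$$

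This is a sum of cones whose supports have disjoint interiors, and it is 2-Lipschitz. On the actual input, $w'=y$, so the reader stores $x_i=\gamma b_i(y)\mathbf e_1$. Since $\Delta\gamma=1/M<1/2$, its upload encodes zero.

Choose a signed standard basis vector $f$ with $u=\langle U_1,f\rangle\in[N^{-1/2},1]$. The steering client outputs the constant $U^\top(k_0f)/\Delta$, for an integer $k_0$ to be chosen. Let $e\leftarrow\psi^{*M}$ be this round's total noise. Without wrap-around, the first coordinate of $\hat w_1$ is

$$W=\gamma\big(k_0u+\langle U_1,e\rangle\big).$$

If $\|e\|\le P$, then some $1\le k_0\le3P\sqrt N=3q/16$ puts $k_0u+\langle U_1,e\rangle$ in $(P,P+1]$. No $k_0$ in this range causes wrap-around. By averaging, we can fix $k_0$ so that

$$\pi:=\Pr[\alpha<W\le\alpha+\gamma]\ge1/q .$$

Note that $W$ depends only on the noise of round 1.

**Round 2.** The steering client outputs zero. After the hard filter, reader $(h,j,l)$ applies

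$$v\mapsto\frac{U^\top(2^lX^j)}{\Delta}\cdot\operatorname{clamp}_{[0,1]}\!\Big(\frac{v_1-\gamma}{\alpha-\gamma}\Big).$$

Its Lipschitz constant is at most $2q/(\alpha\Delta)=32M\sqrt N$. There are four cases.

| Range of $W$ | Filter outcome in coordinate 1 | Clamp value |
|---|---|---|
| $W\le\gamma$ | $v_1\le\gamma$ whichever decision is made | $0$ |
| $\gamma<W\le\alpha$ | every reader accepts | a function of $W$ |
| $\alpha<W\le\alpha+\gamma$ | reader $i$ accepts exactly when $b_i(y)=1$ | $b_i(y)$ |
| $W>\alpha+\gamma$ | every reader rejects | $0$ |

**Conversion.** For each $h$, add the round-2 uploads of the readers $(h,j,l)$, and apply Lemma 2. If $a^*$ is not invertible, output uniform pairs. This procedure maps a uniform transcript to uniform pairs.

On the real transcript, its output is a mixture of three distributions:

- the uniform distribution;
- $\mathrm{Circ}(F;\psi^{*M},\psi^{*N\ell})$, from the third row, with weight at least $\pi/2\ge1/(2q)$;
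- $\mathrm{Circ}(0;\psi^{*M},\psi^{*N\ell})$ shifted by independent messages, from the other rows.

An all-zero transcript is pseudorandom by Assumption 1. Applying the same conversion to it shows that $\mathrm{Circ}(0;\psi^{*M},\psi^{*N\ell})$ is pseudorandom, and an independent shift preserves this. If the instance is secure, the entire mixture is pseudorandom as well. Subtracting the first and third components shows that every efficient advantage against the second is at most $2q$ times a negligible function. ∎

### D Proofs of Theorem 4 and Corollary 1

**Lemma 3.** *For every efficient $G:\mathbb Z^d\to\{0,1\}^d$, there is a loss with Hessian within $1/N$ of the identity that has the following property. For every $y\in\mathbb Z^d$, a gradient step of size 1 from $U^\top y/(M\Delta)$ gives a model whose encoding is $G(y)$. The step is efficient.*

*Proof.* Let $\phi_0$ be a radial, piecewise polynomial $C^2$ bump with a fixed profile, equal to 1 near the origin and zero outside radius $1/3$. Put

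$$\phi(v)=\sum_{y\in\mathbb Z^d}\phi_0(v-y)\,\big\langle G(y)-\tfrac12\mathbf 1,\ v-y\big\rangle .$$

The summands have disjoint supports. Hence $\nabla\phi$ is efficient, $\nabla\phi(y)=G(y)-\frac12\mathbf 1$, and $\|\nabla^2\phi\|\le C_0\sqrt d$ for an absolute constant $C_0\ge1$. With $\gamma=1/(C_0N\sqrt d)$, take the loss

$$f(w)=\frac12\Big\|w-\frac{U^\top\mathbf 1}{2\Delta}\Big\|^2-\frac{\gamma\,\phi(M\Delta Uw)}{(M\Delta)^2}.$$

Its Hessian is $I-\gamma U^\top(\nabla^2\phi)U$, as required. The model $x=w-\nabla f(w)$ at $w=U^\top y/(M\Delta)$ satisfies

$$\Delta Ux=\tfrac12\mathbf 1+\frac{\gamma}{M}\big(G(y)-\tfrac12\mathbf 1\big),$$

which rounds to $G(y)$. ∎

After a precise round, a client can therefore upload any efficient binary function of the decryption. In any round, it can upload zero by using the loss $\frac12\|w\|^2$.

For $m\in R_q$, let $[m\ge k]$ be the binary vector marking the coefficients of $m$, represented in $[0,q)$, that are at least $k$. Then

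$$m=\sum_{k=1}^{q-1}[m\ge k].\tag{5}$$

**Proof of Theorem 4(a).** The model has a *probe* block, whose plaintext is always zero, and a *payload* block. A *task* consists of an output index $h$, one summand $f(\hat s_i,\hat s_{i'})$ of $F_h$ with $i\ne i'$, and a level $1\le k<q$. There are $HJ(q-1)$ tasks.

Give each task $Np^4$ trials. Each trial has its own precise round $t$ and an independent uniform offset $(o,o')\in\mathbb F_p^2$. All trials fit in $T$ rounds. Let $(a^*,b^*)$ be the summed probe of round $t$, and let $y$ be its decryption. In round $t+1$, the clients use Lemma 3 to upload the payload

$$[f(\hat y_i+o,\ \hat y_{i'}+o')\ge k].$$

In all remaining rounds, they upload zero.

Call the trial *successful* if

$$\hat a^*_i=\hat a^*_{i'}=1,\qquad \hat b^*_i=-o,\qquad \hat b^*_{i'}=-o' .$$

This can be checked from the transcript and the offsets. Since $y\equiv b^*+a^*s\pmod p$, a successful trial has payload exactly $[f(\hat s_i,\hat s_{i'})\ge k]$.

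The probes do not depend on the offsets, so trials succeed independently with probability $p^{-4}$. Some task has no successful trial with probability at most $HJq\,e^{-N}$. By averaging, fix offsets for which this bound holds. This fixes the instance.

For each task, select one client's payload ciphertext from the first successful trial. For each $h$, add the selected ciphertexts. If some task has no success, output uniform pairs instead.

The selection and all payload messages depend only on the key and the probes. They are thus independent of the masks and noises of the payload ciphertexts. By (5), the output is within statistical distance $HJq\,e^{-N}$ of $\mathrm{Circ}(F;\mathcal S,\psi^{*J(q-1)})$. On a uniform transcript, the output is uniform. ∎

**Proof of Theorem 4(b).** Everyone uploads zero in round 0. Let $(a^*,b^*)$ be the first block of the sum, and let $y$ be its decryption. In round 1, client $k\in\{1,\dots,q-1\}$ uploads $([F_h(y)\ge k])_{h\le H}$ using Lemma 3. By (5), the sum encrypts $F(y)$ with noise $\psi^{*M}$.

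Apply Lemma 2, outputting uniform pairs if $a^*$ is not invertible. The result is a mixture of the uniform distribution and $\mathrm{Circ}(F;\psi^{*M},\psi^{*M})$, with weight at least $1/2$ on the latter. A uniform transcript gives uniform output, and the claim follows. ∎

**Proof of Corollary 1.** Use $K=1$ and identity correction, so that $\Lambda=1$. Let $\sigma=N^C\ge B$ for a large integer $C$.

For (i), let $p$ be the least prime congruent to 1 modulo $2N$. Linnik's theorem gives $p=N^{O(1)}$. Take $q=p\sigma^2N^{2c'}$ and $M=1$. The functions $2^k\mathrm{bit}_j(\hat s_i)$ are 1-pairwise, and there are $O(N\log^2q)$ of them. Theorem 4(a) then has $T\le\sigma^2N^{O(1)}$.

For (ii), take a prime $q\in[\sigma^2N^{2c'},2\sigma^2N^{2c'}]$. Theorem 4(b) then has $T=2$, $d\le N^3$, and $M\le\sigma^2N^{O(1)}$.

In both cases, the hidden exponents are independent of $C$. A sum of at most $q$ noises is subgaussian with parameter $O(\sigma\sqrt q)=O(q/N^{c'})$. The aggregates that clients decrypt have binary plaintexts, so they wrap around with negligible probability. Assumption 4 therefore holds with $r=B\sqrt d/\Delta$.

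The weakened form of (4) now follows from $\sigma\ge N^{O(1)}\sigma^{1-2\delta}$, which holds for sufficiently large $C$. The instances would thus be secure, and Theorem 4 gives both conclusions. ∎
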